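# On Ensembles of Arbitrary Unit Models: Ignoring $c$ Input Directions Costs $2^{\Theta(c)}$ Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, how many unit models a one-layer ensemble needs in order to multiply $d$ real numbers. The only restriction on a unit is that it reads $k<d$ linear features of its own choice. Its depth, activations and weights are arbitrary. With $c=d-k$, we prove that the number of units needed to reach every accuracy lies between $e^{-1}(2/\sqrt e)^{c}$ and $2^{c}$. Polynomially many units therefore suffice if and only if $k\ge d-O(\log d)$. We also prove a lower bound at constant error: under Gaussian inputs, polynomially many units explain a vanishing fraction of the variance as soon as $c/\log^3 d\to\infty$. The partial derivative method gives no growing bound when $c=O(\sqrt d)$. Our proofs instead use Hörmander's $L^2$ estimate to construct a differential operator that annihilates the ensemble.

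## 1 Introduction

Ensemble methods try to replace one large model by many restricted ones. Zhang, Cui and Gouza [1] asked how many unit models this takes, and how much is saved by combining them in several layers. Their test case is the product
$$g(\mathbf x)=x_1x_2\cdots x_d .$$
Following [2], they argue that one layer needs $2^d$ units, while logarithmically many layers need only $O(d)$. Their framework allows units of any kind, including deep networks. Their lower bound, however, concerns sigmoids of a single linear feature, and it matches the Taylor coefficients of one fixed ensemble. It does not control a sequence of ensembles whose weights diverge and cancel.

We prove lower bounds for general units. Consider
$$F(\mathbf x)=h(S(\mathbf x)),\qquad S(\mathbf x)=\sum_{j=1}^n v_j\,f_j(\mathbf W_j\mathbf x),\qquad \mathbf W_j\in\mathbb R^{k_j\times d}. \tag{1}$$
The four factors singled out in [1] are treated as follows:

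- The unit models $f_j$ and their feature matrices $\mathbf W_j$ are arbitrary.
- The weights $v_j$ are unbounded.
- The ensemble function $h$ is any continuous, strictly monotone function.
- The unit number $n$ is bounded from below in terms of the numbers $c_j=d-k_j$ of ignored directions.

A unit may thus be a network of any depth whose first layer has $k_j$ neurons, or any learner applied to a projection of the data.

Theorem 1 gives two conditions in the style of Kraft's inequality. The score $S$ can equal $g$ exactly if $\sum_j2^{-c_j}\ge1$. The ensemble can approximate $g$ to every accuracy only if
$$\sum_j(\sqrt e/2)^{c_j}\ge 1/e .$$
Neither condition involves $d$. Theorem 2 gives a similar necessary condition at constant mean squared error, for $h$ the identity, with a loss of $O(\log^2 d)$ in the exponent.

Section 2 reviews earlier work and Section 3 fixes the terminology. Section 4 develops the method, and Section 5 proves the theorems. Section 6 compares the bounds numerically, and Section 7 concludes.

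## 2 Related Works

**Ensemble Learning.** Units that see a projection of the input appear in the random subspace method [3] and in random projection ensembles [4]. In approximation theory they are called generalized ridge functions. Their duality with polynomials that vanish on the feature spaces is classical [5].

**Lower Bounds for the Product.** The case $k=1$ has been studied for networks [2, 6, 7] and for sums of powers of linear forms. An exact sum of powers needs $2^{d-1}$ terms [8, 9]. For limits of such sums, the standard lower bound is $\binom d{\lfloor d/2\rfloor}$ [10], and the value $2^{d-1}$ was proposed in [11]; see also [12].

For general $k$, the best bound we know of comes from the dimension of the space of partial derivatives [13]:
$$n\ \ge\ \max_i\ \binom di\Big/\binom{k+i-1}{i}. \tag{2}$$
Rank arguments of this kind also work under Gaussian inputs, as in [14]. The ratio in (2) equals $\prod_{l<i}\big(1+\frac{c-2l}{k+l}\big)$, which is at most $\exp((c+1)^2/4k)$. It stays bounded when $c=O(\sqrt d)$.

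**Complex Analysis and Convexity.** We borrow several ideas. Polynomials with high vanishing order were used as weights in $L^2$ estimates by Bombieri [15] and Skoda [16], and an algebraic form of this idea appears in [17]. Taking limits of spaces of vanishing polynomials is the basis of border apolarity [12]. The convex geometry of leading exponents goes back to Okounkov [18]. Grünbaum's inequality [19] is used alongside complex-analytic volume bounds in [20]. Step 2 in the proof of Theorem 1 is an instance of the semicontinuity of singularities studied in [21]. Our contribution is to obtain from these ideas bounds for subspaces of every dimension, and bounds at constant error.

## 3 Notations and Terminology Definitions

### 3.1 Notations

Throughout, $d\ge2$, $\mathbf x\in\mathbb R^d$ and $\mathbf y\in\mathbb C^d$. For an exponent vector $\mathbf b\in\mathbb N^d$, with $0\in\mathbb N$, write $|\mathbf b|=\sum b_i$, $\mathbf b!=\prod b_i!$ and $\mathbf y^{\mathbf b}=\prod y_i^{b_i}$. The all-ones vector is $\mathbf 1$.

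The space of complex homogeneous polynomials of degree $D$ is $\mathcal P_D$. For $G=\sum G_{\mathbf b}\mathbf y^{\mathbf b}$, the corresponding differential operator is $G(\partial)=\sum G_{\mathbf b}\partial^{\mathbf b}$. Integrals over $\mathbb C^d$ use Lebesgue measure divided by $\pi^d$. We abbreviate plurisubharmonic to psh.

### 3.2 Terminology Definitions

**Definition 1 (Unit Model).** A unit model with *blind dimension* $c$, where $1\le c\le d-1$, is a locally integrable function $\mathbf x\mapsto f(\mathbf W\mathbf x)$. Here $\mathbf W$ is a real $(d-c)\times d$ matrix, which we may take to have full rank. The *feature space* $V\subset\mathbb C^d$ is the complex span of the rows of $\mathbf W$.

**Definition 2 (Sufficient Type).** The *type* of the ensemble (1) is its list of blind dimensions $(c_1,\dots,c_n)$. Fix a continuous, strictly monotone $h:\mathbb R\to\mathbb R$. A type is *sufficient for $h$* if, for every $\epsilon>0$, some ensemble of that type satisfies $|h(S)-g|<\epsilon$ on $[-1,1]^d$. The units, features and weights may all depend on $\epsilon$.

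**Definition 3 (Certificate).** A certificate for subspaces $V_1,\dots,V_n$ is a polynomial $G\in\mathcal P_d$ that vanishes on all of them.

## 4 Certificates for the Ensemble Model

In this section $V_j\subset\mathbb C^d$ is a linear subspace of codimension $c_j$.

### 4.1 Polynomials Vanishing on the Feature Spaces

**Lemma 1.** *If $G$ is a certificate for the feature spaces of an ensemble, then $G(\partial)S=0$ in the sense of distributions.*

**Proof.** Let $\mathbf z_1,\dots,\mathbf z_{c_j}$ be a real basis of $\ker\mathbf W_j$. The linear forms $\mathbf z_i^\top\mathbf y$ generate the ideal of $V_j$, so $G=\sum_iG_i(\mathbf y)\,\mathbf z_i^\top\mathbf y$ for some polynomials $G_i$. The $j$th unit is constant along each $\mathbf z_i$, so $G(\partial)$ annihilates it. ∎

**Lemma 2.** *Given positive integers $M_1,\dots,M_n$, let $J_D\subset\mathcal P_D$ consist of the polynomials that vanish to order at least $M_j$ along $V_j$ for every $j$. Then*
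$$\operatorname{codim}J_D\le\sum_j\#\{\mathbf b:\ |\mathbf b|=D,\ b_1+\dots+b_{c_j}<M_j\}.$$

**Proof.** Choose linear coordinates in which $V_j=\{y_1=\dots=y_{c_j}=0\}$. The $j$th condition says that the monomials counted in the $j$th term have coefficient zero. Codimension is subadditive under intersection. ∎

### 4.2 Constructing a Certificate Close to the Product

Since $G(\partial)g=G_{\mathbf 1}$, we look for a certificate close to $\mathbf y^{\mathbf 1}$. We use Hörmander's estimate [22] in the following form [23, Appendix].

> Let $\Phi$ be psh on $\mathbb C^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with locally square-integrable coefficients. Suppose $i\bar\omega\wedge\omega\le H\,i\partial\bar\partial\Phi$ for a locally bounded $H\ge0$ with $\int He^{-\Phi}<\infty$. Then $\bar\partial\xi=\omega$ has a solution with $\int|\xi|^2e^{-\Phi}\le\int He^{-\Phi}$.

**Lemma 3.** *Let $0<\alpha<1$. Let $\phi$ be a smooth psh function on $\mathbb C^d$ that depends only on $|y_1|,\dots,|y_d|$ and satisfies $\int|\mathbf y^{\mathbf 1}|^2e^{-\phi}<\infty$. Let $w:\mathbb C^d\to[-\infty,0]$, not identically $-\infty$, satisfy:*

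1. *$e^w$ is continuous, $w$ is smooth where it is finite, and $\phi+w$ is psh.*
2. *Near each point of each $V_j$, we have $e^{\alpha w(\mathbf y)}=O(\operatorname{dist}(\mathbf y,V_j)^{2c_j})$.*

*Then there is a certificate $G$ with*
$$\int|\mathbf y^{\mathbf 1}-G|^2e^{-\phi}\le\frac{24}{1-\alpha}\int_{\{w<-1\}}|\mathbf y^{\mathbf 1}|^2e^{-\phi}.$$

**Proof.** Write $A$ for the integral on the right. Choose a smooth $\chi$ that equals $0$ on $(-\infty,-2]$, equals $1$ on $[-1,\infty)$, and has $0\le\chi'\le2$. Define $\kappa$ by $\kappa(0)=0$ and $\kappa'=\alpha+(1-\alpha)\chi$. Then $w\le\kappa(w)\le\alpha w$.

Put $\Phi=\phi+\kappa(w)$. Where $w$ is finite,
$$i\partial\bar\partial\Phi=(1-\kappa')\,i\partial\bar\partial\phi+\kappa'\,i\partial\bar\partial(\phi+w)+\kappa''\,i\partial w\wedge\bar\partial w\ \ge\ (1-\alpha)\chi'(w)\,i\partial w\wedge\bar\partial w .$$
At the remaining points $\Phi$ tends to $-\infty$, so $\Phi$ is psh everywhere.

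Apply Hörmander's estimate with
$$\omega=\bar\partial\big(\chi(w)\mathbf y^{\mathbf 1}\big),\qquad H=\frac{\chi'(w)\,|\mathbf y^{\mathbf 1}|^2}{1-\alpha}.$$
Both vanish outside $\{-2<w<-1\}$, and on that set $e^{-\Phi}\le e^2e^{-\phi}$. We obtain $\xi$ with
$$\int|\xi|^2e^{-\phi-\alpha w}\le\int|\xi|^2e^{-\Phi}\le\frac{2e^2}{1-\alpha}A. \tag{3}$$

The function $\tilde G=\chi(w)\mathbf y^{\mathbf 1}-\xi$ is entire. Near a point of $V_j$ it equals $-\xi$, so by (3) the function $|\tilde G|^2\operatorname{dist}(\cdot,V_j)^{-2c_j}$ is integrable there. Since $|\mathbf z|^{-2c}$ is not integrable at the origin of $\mathbb C^c$, the function $\tilde G$ vanishes on $V_j$.

We have $\mathbf y^{\mathbf 1}-\tilde G=(1-\chi(w))\mathbf y^{\mathbf 1}+\xi$. Because $w\le0$, inequality (3) gives
$$\int|\mathbf y^{\mathbf 1}-\tilde G|^2e^{-\phi}\le\Big(1+\sqrt{2e^2/(1-\alpha)}\Big)^2A\le\frac{24A}{1-\alpha}.$$
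Let $G$ be the homogeneous part of $\tilde G$ of degree $d$. It vanishes on each linear subspace $V_j$. Replacing $\tilde G$ by $G$ does not increase the integral, by Parseval's identity on the circles $\{e^{it}\mathbf y\}$. ∎

The constant in Lemma 3 does not depend on how close the subspaces are to one another. This is why the weights can be left unbounded.

## 5 Performance Analysis of the Ensemble Model

### 5.1 Analysis of Value $n$ with One Layer at Arbitrary Accuracy

Let $\beta(c)$ be the probability that a $\mathrm{Beta}(c,d-c)$ variable is at most $c/2d$.

**Theorem 1.** *Let $(c_1,\dots,c_n)$ be a type.*

1. *If $\sum_j2^{-c_j}\ge1$, then some ensemble of this type has $S=g$.*
2. *If the type is sufficient for some $h$, then*
$$\sum_j\beta(c_j)\ge(1-1/d)^{d-1}>1/e. \tag{4}$$

*Moreover, with $k=d-c$,*
$$\beta(c)\le2^{-c}\Big(1+\frac c{2k}\Big)^k\le\Big(\frac{\sqrt e}2\Big)^c. \tag{5}$$

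**Proof.**

**Part 1: sufficiency.** Fischer's identity [8] states that
$$g(\mathbf x)=\frac1{2^{d-1}d!}\sum_{s_2,\dots,s_d=\pm1}s_2\cdots s_d\,(x_1+s_2x_2+\dots+s_dx_d)^d.$$
Order the units so that $c_1\le c_2\le\cdots$. List the sign vectors lexicographically, and cut the list into consecutive blocks of lengths $2^{d-1-c_1},2^{d-1-c_2},\dots$.

Each length divides the total and all earlier lengths. Hence an initial run of blocks covers the list exactly, and $s_2,\dots,s_{c_j+1}$ are constant on block $j$. The sum over that block depends only on the $d-c_j$ features
$$x_1+s_2x_2+\dots+s_{c_j+1}x_{c_j+1},\quad x_{c_j+2},\ \dots,\ x_d .$$
It therefore serves as unit $j$. Unused units receive weight zero.

**Part 2: necessity.** Suppose that $\sum_j\beta(c_j)<(1-1/d)^{d-1}$. Suppose also that ensembles of this type, with scores $S^{(t)}$ and feature spaces $V_j^{(t)}$, satisfy $h(S^{(t)})\to g$ uniformly on $[-1,1]^d$. We pass to subsequences freely.

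*Step 1: a polynomial with a balanced leading term.* Take a large integer $M\ge4$ and put $D=d(2M-1)$. Let $J^{(t)}\subset\mathcal P_D$ be the space of Lemma 2 for the subspaces $V_j^{(t)}$ and the orders $Mc_j$. By compactness of Grassmannians, we may assume that $J^{(t)}$ converges to a subspace $J$.

Let $\mathcal L$ be the set of lexicographically leading exponents of the nonzero elements of $J$. Then $|\mathcal L|=\dim J$.

As $M\to\infty$, the points $\mathbf b/D$ with $|\mathbf b|=D$ equidistribute in the standard simplex, uniformly over half-spaces of its affine hull. The sum of $c$ coordinates of a uniform point of the simplex has law $\mathrm{Beta}(c,d-c)$. By Lemma 2, the fraction of exponents outside $\mathcal L$ is therefore at most $\sum_j\beta(c_j)+o(1)$.

Grünbaum's inequality [19] says that a closed half-space containing the centroid of an $m$-dimensional convex body contains at least the fraction $(m/(m+1))^m$ of its volume. If $(2M-1)\mathbf 1$ lay outside the convex hull of $\mathcal L$, a separating half-space would show that at least the fraction $(1-1/d)^{d-1}-o(1)$ of the exponents lie outside $\mathcal L$. For large $M$ this is impossible. Fix such an $M$.

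The point $(2M-1)\mathbf 1$ is then a convex combination of points of $\mathcal L$, and the coefficients can be taken rational. So there are $Q_1,\dots,Q_r\in J$, with repetitions allowed, whose product $Q$ has leading term
$$\mathbf y^{\mathbf u},\qquad\mathbf u=r(2M-1)\mathbf 1 .$$
Approximating each factor within $J^{(t)}$ gives homogeneous polynomials $Q^{(t)}\to Q$ that vanish to order at least $rMc_j$ along $V_j^{(t)}$.

*Step 2: a convergent sequence of certificates.* Let $0<\delta\le1$. Put $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ with $\lambda_i=R^{(|\mathbf u|+1)^{d-i}}$. As $R\to\infty$, the polynomial $\boldsymbol\lambda^{-\mathbf u}Q(\Lambda\mathbf y)$ tends to $\mathbf y^{\mathbf u}$. We can therefore fix $R$ so that, for all large $t$, the polynomial $\tilde Q(\mathbf y)=\boldsymbol\lambda^{-\mathbf u}Q^{(t)}(\Lambda\mathbf y)$ satisfies
$$|\tilde Q(\mathbf y)-\mathbf y^{\mathbf u}|\le\delta B(\mathbf y),\qquad B(\mathbf y)=(1+|\mathbf y|^2)^{|\mathbf u|/2}.$$

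Set $N=r(M-\frac14)$ and $\alpha=N/(rM)$, and define
$$\phi_\delta=|\mathbf y|^2+\frac1N\log\big(|\mathbf y^{\mathbf u}|^2+\delta^2B^2\big),\qquad
w=\frac1N\log\frac{|\tilde Q|^2}{2(|\mathbf y^{\mathbf u}|^2+\delta^2B^2)} .$$
The logarithm of a sum of squared moduli of holomorphic functions is psh, so $\phi_\delta$ and $\phi_\delta+w$ are psh. Also $w\le0$, and $e^{\alpha w}=O(|\tilde Q|^{2/(rM)})$ locally. Thus Lemma 3 applies to the subspaces $\Lambda^{-1}V_j^{(t)}$.

Where $|\mathbf y^{\mathbf u}|\ge2\delta B$, we have $w\ge-(\log10)/N>-1$. Since $\phi_\delta\le\phi_1$, the resulting certificate $\tilde G^{(t)}$ satisfies
$$\int|\mathbf y^{\mathbf 1}-\tilde G^{(t)}|^2e^{-\phi_1}\le\frac{24}{1-\alpha}\int_{\{|\mathbf y^{\mathbf u}|<2\delta B\}}\ \prod_i|y_i|^{2-2u_i/N}\,e^{-|\mathbf y|^2}.$$
We have $u_i/N<2$, so the integrand on the right is integrable over $\mathbb C^d$. Its domain decreases to a null set as $\delta\to0$, so the right side tends to zero. The left side is the square of a fixed norm on $\mathcal P_d$.

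Fix $\delta$ so small that every coefficient of $\mathbf y^{\mathbf 1}-\tilde G^{(t)}$ has modulus at most $1/2$. This also fixes $\Lambda$. The polynomials $G^{(t)}(\mathbf y)=\tilde G^{(t)}(\Lambda^{-1}\mathbf y)$ are certificates for the original spaces $V_j^{(t)}$. A subsequence converges to some $G\in\mathcal P_d$ with $G_{\mathbf 1}\ne0$.

*Step 3: the contradiction.* The range of $h$ must contain $(-1,1)$. Hence $S^{(t)}\to T:=h^{-1}\circ g$ uniformly on $[-\frac12,\frac12]^d$. Passing to the limit in Lemma 1 gives $G(\partial)T=0$ near the origin.

The function $T$ is unchanged by the scalings $x_i\mapsto\tau_ix_i$ with $\prod\tau_i=1$. So on a smaller neighbourhood of the origin,
$$\sum_{|\mathbf b|=d}G_{\mathbf b}\,\boldsymbol\tau^{\mathbf b}\,\partial^{\mathbf b}T=0$$
for all such $\boldsymbol\tau$ near $\mathbf 1$. The functions $\boldsymbol\tau^{\mathbf b}$ with $|\mathbf b|=d$ are distinct characters of the group of positive scalings of determinant one. They are therefore linearly independent on every open subset of it. Since $G_{\mathbf 1}\ne0$, we get $\partial_1\cdots\partial_dT=0$ near the origin.

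After mollifying and integrating, this says that the alternating sum of $T$ over the corners of any small box vanishes. Take the box with opposite corners $\mathbf 0$ and $\mathbf x$. At every corner other than $\mathbf x$ we have $g=0$, so $h^{-1}(g(\mathbf x))=h^{-1}(0)$ for all small $\mathbf x$. This contradicts the injectivity of $h^{-1}$ and proves (4).

**Part 3: the estimate (5).** Let $z=c/2d$, and let $X,Y$ be independent Gamma variables of shapes $c,k$ and scale one. Markov's inequality gives
$$\beta(c)=\Pr\Big[\frac z{1-z}Y-X\ge0\Big]\le\mathbb Ee^{-X}\;\mathbb Ee^{zY/(1-z)}=2^{-c}\Big(\frac{1-z}{1-2z}\Big)^k .$$
The last factor equals $(1+c/2k)^k$, which is at most $e^{c/2}$. ∎

**Corollary.** *Let $h$ be the identity. Let $n^*$ be the least number of units with $k=d-c$ features that approximate $g$ to every accuracy. Then*
$$\frac1e\Big(\frac2{\sqrt e}\Big)^{c}\ \le\ \frac{2^c}{e\,(1+c/2k)^k}\ \le\ n^*\ \le\ 2^{c}.$$

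The constant $(1-1/d)^{d-1}$ in (4) cannot be improved. Indeed $\beta(d-1)=2^{1-d}(1-1/d)^{d-1}$, so for $k=1$ the two parts of Theorem 1 meet at $2^{d-1}$.

### 5.2 Analysis of Value $n$ with One Layer at Constant Error

Now let $\mathbf x$ be a standard Gaussian vector, so that $g$ has mean $0$ and variance $1$. The fraction of variance explained by a score $S$ is $R^2=1-\mathbb E(g-S)^2$.

**Theorem 2.** *For every square-integrable score $S$ of type $(c_1,\dots,c_n)$ and every integer $L\ge4$,*
$$R^2\le38\,(L+1)\,\exp\Big(\frac d{2^L(L-1)}\Big)\sum_{j=1}^n\exp\Big(-\frac{c_j}{10L^2}\Big).$$

**Proof.**

**Part 1: reduction to a certificate.** Use the norm
$$\|G\|^2=\int|G|^2e^{-|\mathbf y|^2}=\sum_{\mathbf b}|G_{\mathbf b}|^2\,\mathbf b!,$$
in which the monomials $e_{\mathbf b}=\mathbf y^{\mathbf b}/\sqrt{\mathbf b!}$ are orthonormal. Let $\gamma$ be the Gaussian density and put $H_G=\gamma^{-1}G(-\partial)\gamma$. This map replaces each monomial by the corresponding Hermite polynomial. Therefore $\mathbb E|H_G|^2=\|G\|^2$ and $H_{\mathbf y^{\mathbf 1}}=g$.

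If $G$ is a certificate, then $\mathbb E[SH_G]=0$. To see this, test Lemma 1 against smooth cutoffs of $\gamma$ and use dominated convergence. With $\eta=\|\mathbf y^{\mathbf 1}-G\|$, it follows that $|\mathbb E[Sg]|\le\eta\sqrt{\mathbb ES^2}$. Hence
$$R^2=2\,\mathbb E[Sg]-\mathbb ES^2\le\eta^2. \tag{6}$$

**Part 2: the weight.** Put $\alpha=L/(L+1)$ and $M_j=\lceil c_j/\alpha\rceil$, and let $J_D$ be as in Lemma 2. Choose an orthonormal basis of every $J_D$, and let $K(\mathbf y)=\sum_P|P(\mathbf y)|^2$, summed over all these bases.

Completing them to orthonormal bases of the spaces $\mathcal P_D$ shows that $K\le\sum_{\mathbf b}|e_{\mathbf b}|^2=e^{|\mathbf y|^2}$. So $K$ is the squared norm of a nonzero holomorphic map into $\ell^2$, and this map vanishes to order at least $M_j$ along $V_j$. Lemma 3 therefore applies with
$$\phi=|\mathbf y|^2,\qquad w=\log K-|\mathbf y|^2 .$$

Let $\theta_{\mathbf b}$ be the squared distance from $e_{\mathbf b}$ to $J_{|\mathbf b|}$. The function $e^{|\mathbf y|^2}-K$ is the sum of $|P|^2$ over orthonormal bases of the orthogonal complements of the $J_D$ in $\mathcal P_D$. Monomials are also orthogonal for the weight $|\mathbf y^{\mathbf 1}|^2e^{-2|\mathbf y|^2}$. Consequently,
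$$\int(1-e^w)\,|\mathbf y^{\mathbf 1}|^2e^{-|\mathbf y|^2}=\sum_{\mathbf b}\theta_{\mathbf b}\prod_ip_{b_i},\qquad
p_b=\int_0^\infty\frac{s^{b+1}}{b!}e^{-2s}\,ds=\frac{b+1}{2^{b+2}} .$$
On $\{w<-1\}$ we have $1-e^w>1-1/e$. Since $24/(1-1/e)<38$, Lemma 3 and (6) give
$$R^2\le38\,(L+1)\sum_{\mathbf b}\theta_{\mathbf b}\prod_ip_{b_i}. \tag{7}$$

**Part 3: averages of $\theta$ under geometric laws.** Fix $\mathbf a\in\mathbb N^d$. The vectors $e_{\mathbf a+\mathbf b}$ with $|\mathbf b|=D$ form an orthonormal basis of $\mathbf y^{\mathbf a}\mathcal P_D$. Their squared distances to the subspace $\mathbf y^{\mathbf a}J_D$ add up to its codimension. This subspace lies in $J_{|\mathbf a|+D}$, so
$$\sum_{|\mathbf b|=D}\theta_{\mathbf a+\mathbf b}\le\operatorname{codim}J_D .$$

Put $\rho=(L+1)/2L$. Let $\mathbf Z$ have independent coordinates with $\Pr[Z_i=z]=(1-\rho)\rho^z$. The probability of a value of $\mathbf Z$ depends only on its total degree. Multiplying the last inequality by $(1-\rho)^d\rho^D$, summing over $D$ and using Lemma 2 gives
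$$\mathbb E\,\theta_{\mathbf a+\mathbf Z}\le\sum_j\Pr\big[Z_1+\dots+Z_{c_j}<(1+1/L)\,c_j\big].$$

The mean of $Z_i$ is $m=(L+1)/(L-1)\ge1+2/L$, and $\mathbb E(1-\delta)^{Z_i}=1/(1+m\delta)$. Take $\delta=1/(5L)$. The bounds $\log(1+t)\ge t-t^2/2$ and $\log(1-\delta)\ge-\delta-\delta^2$ give, for $L\ge4$,
$$\log\big(1+(1+2/L)\delta\big)+(1+1/L)\log(1-\delta)\ge\frac\delta L-\frac52\delta^2=\frac1{10L^2}.$$
Markov's inequality now yields, for every $\mathbf a$,
$$\mathbb E\,\theta_{\mathbf a+\mathbf Z}\le\sum_je^{-c_j/(10L^2)}. \tag{8}$$

**Part 4: dominating $p$ by shifted geometric laws.** The ratio $p_{b+1}/p_b=(b+2)/(2b+2)$ is at least $\rho$ for $b<L$ and at most $\rho$ for $b\ge L$. Define $q_b=p_b$ for $b\le L$, and $q_b=p_L\rho^{b-L}$ for $b>L$. Then $q_b\ge p_b$ and $q_{b+1}\ge\rho q_b$ for all $b$.

Since $\sum_bp_b=1$ and $\sum_{b>L}p_b=(L+3)2^{-L-2}$,
$$\sum_bq_b=1+2^{-L-2}\Big(\frac{(L+1)^2}{L-1}-(L+3)\Big)=1+\frac1{2^L(L-1)} .$$
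Put $\sigma_a=(q_a-\rho q_{a-1})/(1-\rho)\ge0$, with $q_{-1}=0$. Telescoping gives $q_b=\sum_{a\le b}\sigma_a(1-\rho)\rho^{b-a}$, and so $\sum\sigma_a=\sum q_b$. By (8),
$$\sum_{\mathbf b}\theta_{\mathbf b}\prod_ip_{b_i}\le\sum_{\mathbf a}\Big(\prod_i\sigma_{a_i}\Big)\,\mathbb E\,\theta_{\mathbf a+\mathbf Z}\le\Big(1+\frac1{2^L(L-1)}\Big)^d\sum_je^{-c_j/(10L^2)} .$$
Substituting into (7) proves the theorem. ∎

Suppose that every $c_j$ equals $c$ and that $d\ge16$. The choice $L=\lceil\log_2d\rceil$ gives
$$R^2\le54\,(L+1)\,n\,e^{-c/(10L^2)} .$$
If $n$ is polynomial in $d$ and $c/\log^3d\to\infty$, the ensemble is asymptotically no better than predicting zero. If $c$ is proportional to $d$, a sufficiently large constant $L$ gives $R^2\le O(n)\,e^{-\Omega(c)}$.

### 5.3 Analysis of Value $n$ with Multiple Layers

Several layers avoid both lower bounds, by the known construction of [1, 2]. The identity $4ab=(a+b)^2-(a-b)^2$, applied along a balanced binary tree, computes $g$ exactly in $\lceil\log_2d\rceil$ layers. It uses $2(d-1)$ squaring units, each of which reads a single linear feature of earlier values.

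Our theorems show that stronger units cannot make up for the missing layers. For example, let each unit be an arbitrary function of $d-\lceil\sqrt d\rceil$ features. One layer then needs $2^{\Theta(\sqrt d)}$ units to reach every accuracy, and $2^{\Omega(\sqrt d/\log^2d)}$ units to explain one percent of the variance. The bound (2) is only a constant in this case.

## 6 Numerical Comparison

Table 1 evaluates the bounds for arbitrary accuracy. Each entry is the limit of $c^{-1}\log_2(\text{bound})$ as $d\to\infty$ with $c/d$ fixed. The entries are computed from the formulas above and involve no experiments.

**Table 1: Exponent per ignored direction.**

| $c/d$ | 0.9 | 0.5 | 0.1 | 0.01 | $\to0$ |
|---|---|---|---|---|---|
| Partial derivative bound (2) | 0.685 | 0.245 | 0.038 | 0.004 | 0 |
| Lower bound of Theorem 1 | 0.727 | 0.415 | 0.298 | 0.280 | 0.279 |
| Upper bound of Theorem 1 | 1 | 1 | 1 | 1 | 1 |

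## 7 Conclusion

A one-layer ensemble whose units each ignore $c$ input directions needs $2^{\Theta(c)}$ units to multiply its inputs to every accuracy. This holds in every dimension, for arbitrary units and weights. A lower bound with nearly the same exponent holds at constant error under Gaussian inputs.

Two questions are left open. We have not determined the base of the exponential, which lies between $2/\sqrt e$ and $2$. We also do not know whether the logarithmic loss in Theorem 2 is necessary.
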